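# Meta-Learning Linear Time-Varying Systems without Resets: A Doubly Exponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural initialization for meta-learning in a linear time-varying (LTV) system is the time average of the system matrices. Existing guarantees for learning an initialization reset the state between tasks. We determine the cost of learning the average from one uninterrupted trajectory of a stable $n$-dimensional system with Gaussian noise, when the matrices form an arbitrary sequence. The average can be estimated even if the matrix changes at every step, and the error decays as a power of the trajectory length. However, the optimal exponent is $e^{-\Theta(n)}$. Accuracy $\epsilon$ therefore takes $(1/\epsilon)^{e^{\Theta(n)}}$ samples, which is doubly exponential in $n$ already at constant accuracy. This phenomenon occurs exactly at block length one. If each matrix is held for two steps, $e^{O(n)}\mathrm{poly}(1/\epsilon)$ blocks suffice. For any fixed accuracy, polynomially many blocks of logarithmic length suffice.

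## 1 Introduction

Model-based reinforcement learning and control depend on knowing how much data it takes to identify a dynamical system. For stable linear time-invariant (LTI) systems with isotropic noise, least squares succeeds on a single trajectory of polynomial length [2]. Much less is known when the dynamics change over time.

Lin, Wang and Zhang [1] proposed to treat an LTV system as a sequence of blocks of length $L$, each with its own parameters, and to apply meta-learning across blocks. They allow arbitrary dependence among the block parameters, and they argue that $L$ can be made small provided that many blocks are available. Their offline analysis, however, resets the state to zero before each block. A system that runs in a changing environment seldom offers this option.

Two difficulties arise without resets. (1) *Confounding*: the state that probes the current matrix was shaped by earlier matrices, which may be related to the current one in any way. (2) *No repetition*: a general LTV system, which has $L=1$, applies each matrix to a single vector. Thus the state covariance at a given time cannot be estimated and divided out. It is not clear that the average dynamics can be learned at all.

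Our contributions are the following.

(1) We construct an estimator of the average matrix of an arbitrary stable LTV system from one trajectory of length $T$. Its error is at most $CT^{-e^{-Cn}}$. To our knowledge, no consistent estimator was known for this class.

(2) We prove that every estimator has worst-case error at least $cT^{-e^{-cn}}$. The sample complexity is therefore $(1/\epsilon)^{e^{\Theta(n)}}$. The hard systems are fully observed strict contractions, driven by standard Gaussian noise in every coordinate, and the bound holds for a single entry of the average.

(3) We show that this behavior disappears at $L=2$. For every $L\ge2$, the error from $D$ blocks is at most $e^{Cn}D^{-c}$, with $c$ independent of $n$. For fixed accuracy, blocks of length $O(\log n)$ make the sample complexity polynomial.

### 1.1 Related Work

*Meta-Learning:* Gradient-based methods learn an initialization close to the task parameters [7, 8]. The closest work to ours is [1], which assumes resets. Huang and Michailidis [9] learn a prior over LTI systems from independent tasks, and Chen and Poor [10] learn finite mixtures of LTI systems. These settings do not cover an arbitrary parameter sequence along one trajectory.

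*System Identification:* Time-varying autoregressions are usually studied under smooth variation [5, 6]. Minasyan et al. [4] allow arbitrary variation and use injected inputs to track the average input-to-state response. That response does not determine the average state matrix. Tsiamis and Pappas [3] show that LTI identification can take exponentially many samples when some directions are poorly excited. Our lower bound is doubly exponential although every direction is excited.

*Heterogeneous Panels:* The bias of pooled least squares under heterogeneous dynamics is classical [11]. In short panels with predetermined regressors, the mean coefficient is generally not identified [12, 13]. Those results impose only moment conditions on the noise. With known Gaussian noise, we find that estimation is possible but can be extremely slow.

*Techniques:* Our first estimator is in the spirit of regeneration for Markov chains [15] and of conditioning on degenerate regressor values [14]. The passage from a signed measure to two priors is standard [16]. Analytic extrapolation was used for population recovery in [17], and our estimator for long blocks is a form of reverse experience replay [18].

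## 2 Problem Formulation

### 2.1 Episodic Block Model without Resets

Consider
$$x_{t+1}=A_tx_t+w_t,\qquad x_0=0,\qquad w_t\sim\mathcal N(0,I_n)\ \text{independent}.\tag{1}$$
The matrices $A_1,\dots,A_T$ are deterministic and unknown, and we observe $x_1=w_0,x_2,\dots,x_{T+1}$. As in [1], $T=DL$ and $A_t$ is constant on each block $(d-1)L<t\le dL$. The case $L=1$ places no restriction on the variation.

**Assumption 1.** For a known $\gamma>1$, the Gramians $\Gamma_t=\mathbb E[x_tx_t^\top]$ satisfy $\Gamma_t\preceq\gamma I$ for all $t\le T+1$.

Put $\rho=\sqrt{1-1/\gamma}$. Assumption 1 holds whenever all $\|A_t\|\le\rho$.

Model (1) includes the controlled system $x_{t+1}=A_tx_t+B_tu_t+w_t$ with white Gaussian inputs and $u_0=0$. After rescaling, $(x_t,u_t)$ follows (1) with matrix $\left(\begin{smallmatrix}A_t&B_t\\0&0\end{smallmatrix}\right)$. If $B_t=0$ is among the admissible parameters, our lower bound holds under every input policy.

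Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi$ for the standard normal density in any dimension.

### 2.2 Learning the Model Initialization

The online adaptation bound of [1, Proposition 1] depends on the initialization through its squared distance to the parameter of the block. Let $\bar A=T^{-1}\sum_{t=1}^TA_t$. For any matrix $\hat A$,
$$\frac1T\sum_t\|\hat A-A_t\|_F^2=\frac1T\sum_t\|\bar A-A_t\|_F^2+\|\hat A-\bar A\|_F^2 .$$
So $\bar A$ is the best initialization in mean squared distance, and learning it is an estimation problem. Define
$$\mathcal R_L(n,T)=\inf_{\hat A}\ \sup_{(A_t)}\ \mathbb E\|\hat A-\bar A\|,$$
where the supremum is over sequences with block length $L$ that satisfy Assumption 1.

Least squares does not solve this problem. If a scalar system alternates between $a$ and $0$, least squares converges to $a/(2+a^2)$ instead of $a/2$. We ask three questions. Does $\mathcal R_1(n,T)$ tend to zero? How does the required sample size depend on $n$? What is gained from longer blocks?

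## 3 Performance Analysis for Arbitrary Variation

This section treats $L=1$. All proofs are in the appendix.

### 3.1 Upper Bound: A Virtual Reset Approach

Conditionally on $x_{t-1}=0$, the statistic $x_{t+1}x_t^\top$ has mean $A_t$. The first lemma shows that such a conditional mean can be estimated, up to a density factor.

**Lemma 1.** Let $\xi\in\mathbb R^d$ and $a,b\in\mathbb R^n$ be jointly Gaussian and centered, with $\operatorname{Cov}\xi\succeq I/(4\gamma)$ and $\operatorname{Cov}a,\operatorname{Cov}b\preceq\gamma I$. Let $p$ be the density of $\xi$, and let $Q\in\mathbb R^{n\times d}$ satisfy $\|Q\|\le1$. With $\partial_y$ denoting the Jacobian, set
$$\Lambda=(2\pi)^{d/2}\Big\{p(y)\,\mathbb E[ab^\top\mid\xi=y]+\partial_y\big(p(y)\,\mathbb E[a\mid\xi=y]\big)Q^\top\Big\}\Big|_{y=0}.$$
For $\tau\ge1$ and $\Omega^2=C(d+\tau)$, the real-valued statistic
$$\hat\Lambda=(2\pi)^{-d/2}\int_{|v|\le\Omega}e^{i\langle v,\xi\rangle}\,a\,(b-iQv)^\top dv$$
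satisfies $\|\mathbb E\hat\Lambda-\Lambda\|\le e^{-\tau}$ and $\mathbb E\|\hat\Lambda\|_F^2\le n^2e^{C(d+\tau)}$.

For a set $S$ of times, let $x_S=(x_s)_{s\in S}$ and $\omega(S)=(\det\operatorname{Cov}x_S)^{-1/2}$. If $\max S=t-1$, then Lemma 1 with $(\xi,a,b,Q)=(x_S,x_{t+1},x_t,0)$ estimates
$$\Lambda=\omega(S)A_t.\tag{2}$$
The weight $\omega(S)$ is unknown and may be correlated with $A_t$ along the sequence. To remove it, we use the fact that the transition density from zero to zero does not depend on the system. We imitate waiting for a first visit to zero and then holding the state there until time $t-1$.

Let $g$ be the least positive integer with $n\rho^{2g}\le1/16$. For $K\ge1$ and $t>Kg+1$, put $s_j=t-1-(K-j)g$. For nonempty $J\subseteq\{1,\dots,K\}$, put
$$S_J=\{s_j:j\in J\}\cup\{s_{\max J},\,s_{\max J}+1,\dots,t-1\}.$$

**Lemma 2.** Under Assumption 1,
$$0\le1+\sum_{J\ne\emptyset}(-\tfrac12)^{|J|}\omega(S_J)\le\exp(-K\gamma^{-n/2}/4).$$

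Let $\hat\Lambda_{t,J}$ be the estimator of (2) with $S=S_J$ and $\tau=2K$. Our estimator is
$$\hat A=\frac1T\sum_{t=Kg+2}^{T}\hat A_t,\qquad \hat A_t=-\sum_{J\neq\emptyset}(-\tfrac12)^{|J|}\hat\Lambda_{t,J}.\tag{3}$$
Lemma 2 needs a window of length exponential in $n$, and Lemma 1 pays exponentially in that length. We show next that both exponentials are necessary.

### 3.2 Lower Bound: Passing a Discrepancy into the Past

We construct two signed priors that have different average matrices and almost the same trajectory law. They are built from one random transition.

Let $N\ge8$ be a power of two. A *frame* on $\mathbb R^{2N}$ is an orthogonal matrix $R$. Write $R^\top x=(x^{(1)},x^{(2)})\in\mathbb R^N\times\mathbb R^N$ and set
$$\chi_R(x)=|x^{(2)}|^2/N.$$
Let $N'\in\{N,N/2\}$, let $\Pi:\mathbb R^N\to\mathbb R^{N'}$ keep the first $N'$ coordinates, and put $r=\rho/\sqrt2$. A *step* out of the frame $R$ draws, independently,

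- $(s_1,s_2,s_3)\sim\mathrm{Dirichlet}(N/2,N/2,N/2+1)$;
- Haar matrices $O_1,O_2\in O(N)$;
- a Haar frame $R'$ on $\mathbb R^{2N'}$.

The matrix $\mathsf A$ of the step is defined by
$$\mathsf Ax=R'\begin{pmatrix}b\\0\end{pmatrix},\qquad b=r\,\Pi\big(\sqrt{s_1}\,O_1x^{(1)}+\sqrt{s_2}\,O_2x^{(2)}\big),\tag{4}$$
so $\|\mathsf A\|\le r$. The *weights* of the step are
$$U=1+\frac N{N'}\Big(\frac1{s_3}-3\Big),\qquad V=\frac N{N'}\cdot\frac{(1-2/N)s_2-s_3}{r^2s_3^2}.$$

**Lemma 3.** (a) We have $\mathbb EU=1$, $\mathbb EV=0$ and $\mathbb E(U^2+V^2)\le C$. Moreover, $|U-1|\le0.1$ and $|V|\le0.1$ except with probability $Ce^{-cN}$.

(b) The kernels
$$k(x,x')=\mathbb E[U\varphi(x'-\mathsf Ax)],\qquad h(x,x')=\mathbb E[U(1-\chi_{R'}(x'))\varphi(x'-\mathsf Ax)]$$
do not depend on $R$. Uniformly in $x$, they satisfy $\int|k|\,dx'\le C$ and $\int|h|\,dx'\le C/\sqrt N$. Furthermore,
$$\mathbb E[V\varphi(x'-\mathsf Ax)]=-\chi_R(x)\,h(x,x').\tag{5}$$

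Identity (5) drives the construction. The factor $1-\chi_{R'}(x')$ depends on the state, so a prior on matrices cannot use it as a weight. By (5), the admissible weight $-V$ has the same effect, up to the error $(1-\chi_R(x))h$. This error has the original form one time step earlier, and it is smaller by a factor of order $N^{-1/2}$.

Repeating the correction multiplies $2\times2$ matrices of weights. The next lemma keeps their product bounded in expectation for exponentially many steps. For $m=(m_0,m_1)$, let $|m|_*=\max\{|m_0|,|m_1|/2\}$.

**Lemma 4.** Let $(U,V)$ be the weights of a step out of $\mathbb R^{2N}$. Let $Y_0,Y_1$ be centered and independent of $(U,V)$. Suppose that
$$|Y_0|\le|\tilde U|/13,\qquad|Y_1|\le|\tilde V|/13,\tag{6}$$
where $(\tilde U,\tilde V)$ is also distributed as the weights of a step out of $\mathbb R^{2N}$. Then
$$\mathsf T=\begin{pmatrix}U&V\\U&0\end{pmatrix}\begin{pmatrix}1+Y_0&Y_1\\0&1\end{pmatrix}$$
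satisfies $\mathbb E|\mathsf Tm|_*\le(1+Ce^{-cN})|m|_*$ for every $m\in\mathbb R^2$.

It remains to convert the factor $1-\chi_R$ into a change of the average matrix. A *probe* is a chain of matrices $M_1,\dots,M_\ell$ of norm at most $r$. It starts from $\mathbb R^{2N}$ and ends with a row vector $M_\ell=(a_1,a_2)$. Given $y_0=x$, its outputs $y=(y_1,\dots,y_\ell)$ have density
$$q(y\mid x)=\prod_{j=1}^{\ell}\varphi(y_j-M_jy_{j-1}).$$

**Lemma 5.** There is a constant $\epsilon_0=\epsilon_0(\gamma)>0$ with the following property. For every frame $R$ on $\mathbb R^{2N}$ there is a random probe with $\ell=\log_2N$ and total output dimension at most $2N$, together with weights $Y_0,Y_1$ satisfying (6), such that:

(a) $\mathbb Eq=G_0$, $\ \mathbb E[Y_0q]=G$ and $\mathbb E[Y_1q]=-\chi_R(x)G$, where the kernels $G_0(x,y)$ and $G(x,y)$ do not depend on $R$;

(b) $\mathbb EY_0=\mathbb EY_1=\mathbb E[a_1Y_1]=0$ and $\mathbb E[a_1Y_0]=\epsilon_0$.

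The probe is a function of $R$ and of auxiliary random variables whose law does not depend on $R$. The quantities $Y_0,Y_1,a_1$ depend only on the auxiliary variables.

### 3.3 Summary of Main Results

Lemmas 1–5 lead to the following theorem.

**Theorem 1.** Fix $\gamma>1$. There are positive constants $c,C,n_0$, depending only on $\gamma$, such that:

(a) For all $n,T\ge1$,
$$\mathcal R_1(n,T)\le C\,T^{-\alpha_n},\qquad\alpha_n=\frac{c\,\gamma^{-n/2}}{n\log(2n)}.$$

(b) For all $T\ge n\ge n_0$,
$$\mathcal R_1(n,T)\ge c\,T^{-e^{-cn}}.$$
This bound holds even if all $\|A_t\|\le\rho$ and only one specified entry of $\bar A$ is to be estimated.

**Sample Complexity.** Let $T^*(n,\epsilon)$ be the least $T_0$ such that $\mathcal R_1(n,T)\le\epsilon$ for all $T\ge T_0$. For $n\ge n_0$ and every $\epsilon$ below a constant depending only on $\gamma$,
$$e^{cn}\log(1/\epsilon)\le\log T^*(n,\epsilon)\le e^{Cn}\log(1/\epsilon).$$

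**Benefits of Resets.** After a physical reset at time $t-1$, the statistic $x_{t+1}x_t^\top$ is unbiased for $A_t$ and has second moment $O(n^2)$. Theorem 1 shows that no processing of an uninterrupted trajectory can replace resets at comparable cost.

**Impact of Stability and Model Similarity.** The constant $\rho$ may be any fixed number in $(0,1)$. The doubly exponential cost thus persists when the system forgets its past quickly and all its matrices lie in a small ball.

## 4 Error Bounds for Longer Blocks

Suppose that the same matrix $A$ acts twice in a row. Along a path $v\to\lambda v\to-v$, the squared residuals sum to
$$|\lambda v-Av|^2+|v+\lambda Av|^2=(1+\lambda^2)\big(|v|^2+|Av|^2\big).\tag{7}$$
The dependence on $A$ vanishes at the imaginary value $\lambda=i$. We can therefore remove the unknown density factor by extrapolating in $\lambda$. This uses four consecutive states and no waiting.

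**Theorem 2.** Let $T=DL$.

(a) If $L\ge2$, then $\mathcal R_L(n,T)\le e^{Cn}D^{-c}$.

(b) If $K\ge1$ is an integer and $L\ge CK^2\log(2nK)$, then
$$\mathcal R_L(n,T)\le C\rho^{2K}+(2nK)^{CK}D^{-1/2}.$$

For a small fixed accuracy $\epsilon$, the two theorems give the following picture.

| Block length | Number of blocks needed |
|---|---|
| $L=1$ | $\exp(e^{\Theta(n)})$ |
| $L\ge2$ | at most $e^{O(n)}$ |
| $L\ge C_\epsilon\log n$ | at most $n^{C_\epsilon}$ |

## 5 Conclusions

The average dynamics of an arbitrary stable LTV system can be learned from one trajectory, and the minimax sample complexity is doubly exponential in the dimension. Holding each matrix for two steps removes one exponential. The block length is therefore more than an approximation parameter, since it changes the order of difficulty of the problem.

The upper bounds use Gaussian noise with known covariance. We have not matched the constants inside $e^{\Theta(n)}$, and we do not know whether the factor $e^{Cn}$ is necessary for fixed $L\ge2$.

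## References

[1] S. Lin, H. Wang, J. Zhang. System identification via meta-learning in linear time-varying environments. arXiv:2010.14664, 2020.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. COLT, 2018.

[3] A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

[4] E. Minasyan, P. Gradu, M. Simchowitz, E. Hazan. Online control of unknown time-varying dynamical systems. NeurIPS, 2021.

[5] R. Dahlhaus. Fitting time series models to nonstationary processes. Ann. Statist., 1997.

[6] E. Moulines, P. Priouret, F. Roueff. On recursive estimation for time varying autoregressive processes. Ann. Statist., 2005.

[7] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[8] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

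[9] C. Huang, G. Michailidis. PAC-Bayesian meta-learning for few-shot identification of linear dynamical systems. arXiv:2609.24117, 2026.

[10] Y. Chen, H. V. Poor. Learning mixtures of linear dynamical systems. ICML, 2022.

[11] M. H. Pesaran, R. Smith. Estimating long-run relationships from dynamic heterogeneous panels. J. Econometrics, 1995.

[12] G. Chamberlain. Feedback in panel data models. J. Econometrics, 2022.

[13] W. Lee. Identification and estimation of dynamic random coefficient models. arXiv:2505.01600, 2025.

[14] B. S. Graham, J. L. Powell. Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. Econometrica, 2012.

[15] E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete, 1978.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

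[17] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[18] P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Streaming linear system identification with reverse experience replay. NeurIPS, 2021.

[19] A. N. Kolmogorov, Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl., 1960.

## Appendix A: Consequences of Assumption 1

For $t\ge1$ we have $\Gamma_t\succeq I$ and $A_t\Gamma_tA_t^\top=\Gamma_{t+1}-I\preceq\rho^2\Gamma_{t+1}$. Hence $\|A_t\|\le\|A_t\Gamma_t^{1/2}\|\le\sqrt\gamma$. With $\Phi_{t,s}=A_{t-1}\cdots A_s$, iteration gives
$$\Phi_{t,s}\Gamma_s\Phi_{t,s}^\top\preceq\rho^{2(t-s)}\Gamma_t.\tag{8}$$
The linear map from the states to the noises has norm at most $2\sqrt\gamma$. Therefore $\operatorname{Cov}x_S\succeq I/(4\gamma)$ for every set $S$ of positive times.

The maximal correlation between square-integrable functions of two jointly Gaussian vectors equals their largest canonical correlation [19]. For $x_s$ and $x_t$ this is at most $\rho^{t-s}$, by (8). By the Markov property, the same bound holds between functions of $(x_u)_{u\le s}$ and functions of $(x_u)_{u\ge t}$.

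Now let $X_1,\dots,X_J$ be matrix statistics with $\mathbb E\|X_j\|_F^2\le M$. Suppose that they depend on windows of at most $W$ consecutive states, with distinct starting times. Summing their covariances gives
$$\mathbb E\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_F^2\le CJWM.\tag{9}$$

## Appendix B: Proof of Lemma 1

The symmetry $v\mapsto-v$ shows that $\hat\Lambda$ is real. By Fourier inversion,
$$\Lambda=(2\pi)^{-d/2}\int_{\mathbb R^d}\mathbb E\big[e^{i\langle v,\xi\rangle}a(b-iQv)^\top\big]dv.$$
Let $s^2=\operatorname{Var}\langle v,\xi\rangle\ge|v|^2/(4\gamma)$. Gaussian integration by parts bounds the norm of the integrand by
$$\big(\gamma(1+s^2)+\sqrt\gamma\,s|v|\big)e^{-s^2/2}\le Ce^{-|v|^2/(16\gamma)}.$$
The region $|v|>\Omega$ thus contributes at most $C(16\gamma)^{d/2}e^{-\Omega^2/(32\gamma)}\le e^{-\tau}$.

Also $(2\pi)^{-d/2}\operatorname{vol}\{|v|\le\Omega\}\le e^{\Omega^2/2}$. Hence $\|\hat\Lambda\|_F\le e^{\Omega^2/2}|a|(|b|+\Omega)$, which gives the second moment bound. ∎

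## Appendix C: Proof of Lemma 2

For $i<j$, let
$$\omega_j=(\det\Gamma_{s_j})^{-1/2}\in[\gamma^{-n/2},1],\qquad\omega_{ij}=\big(\det\operatorname{Cov}(x_{s_j}\mid x_{s_i})\big)^{-1/2}.$$
Since $\operatorname{Cov}(x_{s+1}\mid x_s)=I$, the Markov property gives
$$\omega(S_J)=\omega_{j_1}\omega_{j_1j_2}\cdots\omega_{j_{l-1}j_l}\qquad\text{for }J=\{j_1<\dots<j_l\}.$$
By (8) and the choice of $g$,
$$1\le\omega_{ij}/\omega_j\le(1-\rho^{2g(j-i)})^{-n/2}\le1+8^{-(j-i)}.$$

Let $F_j=1+\sum_{\emptyset\ne J\subseteq\{1,\dots,j\}}(-\frac12)^{|J|}\omega(S_J)$, and define $f_j$ by $F_j=F_{j-1}-f_j/2$. Grouping the sets with maximum $j$ by their second largest element gives
$$f_j=\omega_j-\frac12\sum_{i<j}f_i\omega_{ij}=\omega_jF_{j-1}-\frac12\sum_{i<j}f_i(\omega_{ij}-\omega_j).$$

We show by induction that $\frac12\omega_jF_{j-1}\le f_j\le\omega_jF_{j-1}$. If this holds for all $i<j$, then $F_i\ge F_{i-1}/2>0$ and $0\le f_i\le F_{i-1}\le2^{j-i}F_{j-1}$. The last subtracted term is then nonnegative and at most
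$$\tfrac12\,\omega_jF_{j-1}\sum_{l\ge1}4^{-l}=\tfrac16\,\omega_jF_{j-1}.$$
This completes the induction. Consequently $0<F_j\le(1-\gamma^{-n/2}/4)F_{j-1}$, and $F_0=1$. ∎

## Appendix D: Proof of Lemma 3

Fix $x$ and $R$. We may write $\sqrt{s_i}\,O_ix^{(i)}=|x^{(i)}|\zeta_i$ with $|\zeta_i|^2=s_i$, where $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{2N}$ has density
$$\psi(\zeta)\propto(1-|\zeta|^2)_+^{N/2}.$$
This density is twice continuously differentiable because $N\ge8$. Differentiation gives
$$(N'-2N-\zeta\cdot\nabla)\psi=N'U\psi,\qquad\Delta_{\zeta_2}\psi=r^2NN'V\psi.\tag{10}$$

(a) Integrating (10) gives $\mathbb EU=1$ and $\mathbb EV=0$. Since $s_3\sim\mathrm{Beta}(N/2+1,N)$,
$$\mathbb Es_3^{-4}=\prod_{i=1}^4\frac{3N/2+1-i}{N/2+1-i}\le C.$$
This bounds the second moments. Represent the $s_i$ as normalized independent gamma variables. Chernoff's bound places each of them within any fixed distance of $1/3$, except with probability $Ce^{-cN}$. This proves the tail bound for large $N$, and the remaining values of $N$ are absorbed in $C$.

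(b) Let $\sigma=|b|^2$, with $b$ as in (4). The average $\mathbb E_{R'}\varphi(x'-R'(b,0))$ is radial in $x'$ and is a smooth function of $\sigma$. Call it $\kappa(\sigma)$, suppressing $x'$. We use the following form of a classical recurrence for noncentral chi-square densities:
$$\mathbb E_{R'}\big[(1-\chi_{R'}(x'))\,\varphi(x'-R'(b,0))\big]=-2\kappa'(\sigma).\tag{11}$$
To verify it, integrate against $e^{-u|x'|^2/2}$ for $u>0$. The transform of $\kappa$ is
$$(1+u)^{-N'}\exp\Big(-\frac{u\sigma}{2(1+u)}\Big).$$
Inserting $1-\chi_{R'}$ multiplies this by $u/(1+u)$, and so does applying $-2\partial_\sigma$. Both sides of (11) are radial and continuous, so uniqueness of the Laplace transform proves (11).

Thus $k=\mathbb E[U\kappa(\sigma)]$ and $h=-2\,\mathbb E[U\kappa'(\sigma)]$. We have $b=r\Pi(|x^{(1)}|\zeta_1+|x^{(2)}|\zeta_2)$, and $\psi$ is rotation invariant. So the joint law of $(b,|\zeta|)$ depends on $(x,R)$ only through $|x|$. Since $U$ is a function of $|\zeta|$, the kernels $k$ and $h$ do not depend on $R$.

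The chain rule gives
$$\Delta_{\zeta_2}[\kappa(\sigma)]=r^2|x^{(2)}|^2(4\sigma\kappa''+2N'\kappa')=2r^2|x^{(2)}|^2(\zeta\cdot\nabla+N')[\kappa'(\sigma)].$$
Integrate against $\psi$, integrate by parts on both sides, and use (10). The result is
$$r^2NN'\,\mathbb E[V\kappa]=2r^2|x^{(2)}|^2N'\,\mathbb E[U\kappa'],$$
which is (5).

Finally, if $x'\sim\mathcal N(\mathsf Ax,I)$, then $N'\chi_{R'}(x')$ is chi-square with $N'$ degrees of freedom. Hence $\int|h|\,dx'\le\sqrt{2/N'}\,\mathbb E|U|$. Also $\int|k|\,dx'\le\mathbb E|U|$. ∎

## Appendix E: Proof of Lemma 4

The unit ball of $|\cdot|_*$ is the convex hull of $\pm(1,2)$ and $\pm(1,-2)$. It therefore suffices to treat $m=(1,\pm2)$. Put $\tilde m=1+Y_0\pm2Y_1$. Then
$$\mathsf Tm=(U\tilde m\pm2V,\ U\tilde m),$$
and the first coordinate has mean one.

By Lemma 3(a) and (6), outside an event of probability $Ce^{-cN}$ we have $|\tilde m-1|\le0.1$, $U\ge0.9$ and $|V|\le0.1$. In that case $U\tilde m\ge0.81$ and $U\tilde m\pm2V\ge U\tilde m/2$. So $|\mathsf Tm|_*$ equals the first coordinate of $\mathsf Tm$.

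The entries of $\mathsf T$ have bounded second moments. By Cauchy–Schwarz, the exceptional event adds at most $Ce^{-cN}$ to the expectation. ∎

## Appendix F: Proof of Lemma 5

Consider a random chain that is attached to a frame $R$ and ends in a row $(a_1,a_2)$. Call a pair of weights $(Z_0,Z_1)$ *matched* if, for some kernel $G'$ that does not depend on $R$,
$$\mathbb E[Z_0q]=G',\qquad\mathbb E[Z_1q]=-\chi_R(x)G',$$
$$\mathbb EZ_0=\mathbb EZ_1=\mathbb E[a_1Z_1]=0,\qquad\mathbb E[a_1Z_0]=1.$$

*(1) A matched pair on $\mathbb R^8$.* Let $F\in\mathbb R^{2\times8}$ and $a\in\mathbb R^2$ be independent and uniform on Euclidean balls of radius $r$. Use the chain $(F,a^\top)$, whose output density is $q=\varphi(z-Fx)\varphi(y-a^\top z)$.

Choose smooth radial probability densities $\psi(F)$ and $\varpi(a)$ supported inside these balls. Let $\Psi$ be the smooth radial function supported inside the first ball with $\nabla\Psi=-F\psi$. For a symmetric matrix $P$ and a smooth, compactly supported radial function $f$, define
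$$p_f(z)=\int\varphi(z-Fx)f(F)\,dF,\qquad D^P_{ij}=\sum_{u,v}P_{uv}\,\partial_{F_{iu}}\partial_{F_{jv}},\qquad J^Pf=(D^P_{22}f,\,-D^P_{12}f).$$
The function $p_f$ is radial on $\mathbb R^2$, so $z_1\partial_2^2p_f-z_2\partial_1\partial_2p_f=\partial_1p_f$. Two integrations by parts in $F$ therefore give
$$\int\langle J^Pf,z\rangle\,\varphi(z-Fx)\,dF=(x^\top Px)\,\partial_1p_f.$$
One integration by parts, using $\nabla\Psi=-F\psi$, gives
$$\partial_1p_\psi=-z_1p_\psi-|x|^2\partial_1p_\Psi.$$

Take $P$ with $x^\top Px=\chi_R(x)$, and set $H_0=(\psi,0)+J^I\Psi$ and $H_1=J^P\psi$. The last two displays show that
$$\int\langle H_0,z\rangle\varphi(z-Fx)\,dF=-\partial_1p_\psi,\qquad\int\langle H_1,z\rangle\varphi(z-Fx)\,dF=\chi_R(x)\,\partial_1p_\psi.$$
Moreover, $\int H_0\,dF=(1,0)$ and $\int H_1\,dF=0$.

Let $Z_i$ be the density of the signed measure $-\langle H_i(F),\nabla\varpi(a)\rangle\,dF\,da$ with respect to the law of $(F,a)$. Then $|Z_i|\le C$ uniformly in $R$. Integration by parts in $a$ gives $\mathbb EZ_i=0$, $\ \mathbb E[aZ_i]=\int H_i\,dF$, and
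$$\mathbb E[Z_iq]=-\Big(\int\langle H_i,z\rangle\varphi(z-Fx)\,dF\Big)\int\varphi'(y-a^\top z)\varpi(a)\,da.$$
Thus the pair is matched.

*(2) Doubling the dimension.* Given a matched pair on $\mathbb R^{2N'}$, prepend an independent step from $\mathbb R^{4N'}$, and attach the old chain to the output frame $R'$ of that step. Define the new weights by
$$(Z_0,Z_1)\begin{pmatrix}U&V\\U&0\end{pmatrix}=\big(U(Z_0+Z_1),\ VZ_0\big).$$
Condition on the new step and apply Lemma 3(b). The two new kernels are $hG'$ and $-\chi_R\,hG'$. The moment conditions are preserved because $\mathbb EU=1$ and $\mathbb EV=0$. So the new pair is matched.

Repeat until the input space is $\mathbb R^{2N}$. The output dimensions are then $N,N/2,\dots,8,2,1$. There are $\log_2N$ of them, and their sum is at most $2N$.

*(3) Bounding the weights.* Let $(Z_0,Z_1)$ be the final pair. Let $(Z_0',Z_1')$ be the pair before the last step was prepended, and let $(\tilde U,\tilde V)$ be the weights of that step. Put $S=1+|Z_0'|+|Z_1'|$. Lemma 4 with $Y_0=Y_1=0$ gives
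$$\mathbb ES\le C\prod_{j\ge3}(1+Ce^{-c2^j})\le C_0,$$
where $C_0$ depends only on $\gamma$.

Let $\mathbb E^*$ denote expectation after tilting the law by the density $S/\mathbb ES$. This is the law of the probe in the lemma. Set
$$\epsilon_0=\frac1{13C_0},\qquad Y_i=\epsilon_0Z_i\,\frac{\mathbb ES}{S}.$$
Then $\mathbb E^*[Y_if]=\epsilon_0\mathbb E[Z_if]$ for every bounded $f$. This proves (b) and the last two identities in (a). The inequalities (6) hold by construction.

The variable $S$ involves neither $R$ nor the variables $(s_1,s_2,s_3,O_1,O_2)$ of the step out of $\mathbb R^{2N}$. Under the tilted law, these variables keep their distribution and remain independent of all the others. In particular, $(\tilde U,\tilde V)$ has the required law.

Finally, $q$ depends on $(x,R)$ only through the vector $b$ of that step, and the law of $b$ depends only on $|x|$. Hence $G_0=\mathbb E^*q$ does not depend on $R$. ∎

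## Appendix G: Proof of Theorem 1

### G.1 Upper bound

By (2) and Lemmas 1 and 2, the statistics in (3) satisfy
$$\|\mathbb E\hat A_t-A_t\|\le\sqrt\gamma\,e^{-K\gamma^{-n/2}/4}+2^Ke^{-2K}.$$
Each $x_{S_J}$ has dimension at most $nKg$, so $\mathbb E\|\hat A_t\|_F^2\le e^{CnKg}$. The omitted initial times contribute at most $\sqrt\gamma(Kg+1)/T$. By (9), for some $C_1\ge1$,
$$\mathbb E\|\hat A-\bar A\|\le Ce^{-K\gamma^{-n/2}/4}+e^{C_1nKg}\,T^{-1/2}.$$
Choose $K=\lfloor\log T/(4C_1ng)\rfloor$, and output zero if $K=0$. The error is at most $CT^{-\gamma^{-n/2}/(16C_1ng)}$. Since $g\le C\log(2n)$, part (a) follows.

### G.2 Lower bound

Let $N$ be the largest power of two with $4N\le n$. Put $\ell=\log_2N$ and $W=\lceil\log T\rceil+\ell$. Split $\mathbb R^n$ into a main space $\mathbb R^{2N}$, the $\ell$ output spaces of a probe, and unused coordinates.

*(1) One episode.* An episode consists of $2W+\ell$ matrices. Let $R_1=I$. For $t=1,\dots,2W$, use fresh independent randomness to draw two objects attached to the frame $R_t$:

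- A step with $N'=N$, matrix $\mathsf A_t$, weights $(U_t,V_t)$ and output frame $R_{t+1}$. Its matrix is the main-to-main block of $A_t$.
- A probe from Lemma 5, with weights $(Y_{0,t},Y_{1,t})$ and last row $(a_{1,t},a_{2,t})$. Its $j$th matrix is placed in $A_{t+j-1}$, as the block from output space $j-1$ to output space $j$. Here output space $0$ is the main space.

All other blocks are zero. Each space feeds at most two blocks and receives at most one, so $\|A_t\|\le\sqrt2\,r=\rho$. The last matrix of the episode is zero. Consecutive episodes therefore start from independent standard normal states.

Let $X_t$ be the main state, and let $y^{(t)}$ collect the outputs of probe $t$. Given the matrices, the states of an episode have density $\mathcal L_{2W+1}$ times standard normal factors, where
$$\mathcal L_t=\varphi(X_1)\prod_{s<t}\varphi(X_{s+1}-\mathsf A_sX_s)\,q_s(y^{(s)}\mid X_s).$$
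In parts (2) and (3) below, $\mathbb E$ averages over the random steps and probes with the observations held fixed.

*(2) Two signed priors.* For $\theta\in\{0,1\}$, let $\theta_t=\theta\,\mathbf 1\{t>W\}$. Starting from $(\mu_1,\nu_1)=(1,0)$, define
$$\tilde\mu_t=\mu_t+\theta_t(Y_{0,t}\mu_t+Y_{1,t}\nu_t),\qquad\mu_{t+1}=U_t\tilde\mu_t+V_t\nu_t,\qquad\nu_{t+1}=U_t\tilde\mu_t.$$
Write $\mu^\theta$ for $\mu_{2W+1}$. The recursion multiplies independent matrices of the form in Lemma 4. With $\delta=Ce^{-cN}$, we get
$$\mathbb E|\mu^\theta|\le e^{2W\delta}.\tag{12}$$

The sequence $\mu_t$ is a martingale with mean one. By Lemma 5(b),
$$\mathbb E[a_{1,t}\,\mu^\theta]=\mathbb E[a_{1,t}\,\tilde\mu_t]=\mathbb Ea_{1,t}+\theta_t\epsilon_0.$$
Thus $\Xi=\mu^1-\mu^0$ satisfies
$$\mathbb E\,\Xi=0,\qquad\mathbb E\Big[\Xi\sum_{t=1}^{2W}a_{1,t}\Big]=W\epsilon_0.\tag{13}$$

*(3) The observed laws are close.* Define two functions of the observations:
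$$p_t=\mathbb E[\mu_t\mathcal L_t],\qquad\mathcal E_t=\mathbb E\big[(\mu_t-\chi_{R_t}(X_t)\nu_t)\mathcal L_t\big].$$
Put $\tilde p_t=p_tG_0+\theta_t\mathcal E_tG$. Condition on all draws before time $t$, which determine $R_t$, and apply Lemmas 3(b) and 5(a). The kernels $k,h,G_0,G$ do not depend on $R_t$, so they factor out of the remaining expectation. We obtain
$$p_{t+1}=\tilde p_t\,k-(p_t-\mathcal E_t)G_0h,\qquad p_{t+1}-\mathcal E_{t+1}=\tilde p_t\,(k-h).$$
Equivalently,
$$\mathcal E_{t+1}=\mathcal E_t\,(G_0+\theta_tG)\,h,\qquad p_{t+1}=(p_tG_0+\theta_t\mathcal E_tG)(k-h)+\mathcal E_{t+1}.\tag{14}$$

We have $\int G_0\,dy=1$, $\ \int|G|\,dy\le\mathbb E|Y_0|\le C$, and $\mathcal E_1=\varphi$. The first identity in (14) and Lemma 3(b) give $\|\mathcal E_{t+1}\|_{L^1}\le(C/\sqrt N)^t$ for both values of $\theta$.

Let $d_t$ be the $L^1$ distance between the versions of $p_t$ for $\theta=0$ and $\theta=1$. Then $d_{W+1}=0$. For $t>W$ and $n_0$ large, the second identity in (14) gives
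$$d_{t+1}\le Cd_t+C(C/\sqrt N)^W.$$
Increasing $n_0$ if necessary, we conclude that
$$\big\|\mathbb E[\Xi\,\mathcal L_{2W+1}]\big\|_{L^1}=d_{2W+1}\le(C/\sqrt N)^W\le e^{-4W}.\tag{15}$$

*(4) Passing to probability measures.* Let $z=\mathbb E|\Xi|/2$. By (12) and (13), $0<z\le e^{2W\delta}$. The positive and negative parts of $\Xi$, divided by $z$, are the densities of two probability laws $\pi_+$ and $\pi_-$ on episodes.

Since $T\ge n\ge n_0$, we have $2W+\ell\le3W\le T$. Fill the horizon with $J=\lfloor T/(2W+\ell)\rfloor\ge T/(6W)$ independent episodes, all from $\pi_+$ or all from $\pi_-$. Set the remaining matrices to zero.

All the $a_{1,t}$ occupy the same matrix position. Let $\bar a\in[-1,1]$ be the entry of $\bar A$ in that position. By (13), its means under the two priors differ by
$$\frac{JW\epsilon_0}{Tz}\ge\frac{\epsilon_0}{6z}.$$
By (15), the two trajectory laws are at $L^1$ distance at most $Te^{-4W}/z\le T^{-3}/z$.

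Any estimator $\hat a$ can be clipped to $[-1,1]$ without increasing its error. Its means under the two laws then differ by at most $T^{-3}/z$. The triangle inequality gives, for $n_0$ large,
$$2\sup_{(A_t)}\mathbb E|\hat a-\bar a|\ge\frac{\epsilon_0/6-T^{-3}}z\ge\frac{\epsilon_0}{12}\,e^{-2W\delta}\ge\frac{\epsilon_0}{24}\,T^{-2\delta}.$$
Finally, $N>n/8$ implies $2\delta\le e^{-cn}$ for $n\ge n_0$. This proves part (b). ∎

## Appendix H: Proof of Theorem 2

### H.1 Blocks of length at least two

Let $t$ be the first time of block $d\ge2$. Write $A=A_{t-2}=A_{t-1}$ and $(v_0,v_1,v_2,v_3)=(x_{t-2},\dots,x_{t+1})$. For real $\lambda$, apply Lemma 1 with
$$\xi=(v_1-\lambda v_0,\ v_2+v_0),\qquad a=v_3,\qquad b=v_2,\qquad Q=(0\ \ I_n).$$
The covariance condition holds because $\operatorname{Cov}\xi\succeq\operatorname{Cov}((v_1,v_2)\mid v_0)\succeq I/(4\gamma)$.

Let $\pi$ be the joint density of $(v_0,v_1,v_2)$. We have $\mathbb E[v_3\mid v_0,v_1,v_2]=A_tv_2$ and $\nabla_{v_2}\pi=-(v_2-Av_1)\pi$. Substituting into the definition of $\Lambda$ gives
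$$\Lambda(\lambda)=(2\pi)^n\int\pi(v,\lambda v,-v)\,A_t\big(I-\lambda vv^\top A^\top\big)\,dv.$$
By (7), the density in this integral is even in $\lambda$. Therefore
$$\tfrac12\big(\Lambda(\lambda)+\Lambda(-\lambda)\big)=f(1+\lambda^2)A_t,\qquad f(z)=\det(I+zH)^{-1/2},\tag{16}$$
where $H=\Gamma_{t-2}^{1/2}(I+A^\top A)\Gamma_{t-2}^{1/2}\preceq2\gamma I$. Since $f(0)=1$, it remains to extrapolate from $z\ge1$ to $z=0$.

Let $\eta=1/(4\gamma)$. On the half-plane $\operatorname{Re}z>-\eta$, the function $f$ is analytic and bounded by $2^{n/2}$. The map $u=(z-1)/(z+1+2\eta)$ sends this half-plane onto the unit disk. It sends $[1,\infty)$ onto $[0,1)$, and $0$ to $-\beta$, where $\beta=1/(1+2\eta)$.

Fix $s>0$ such that $\vartheta=(\beta+s)/(1-s)<1$. For $0\le j\le K$, let $z_j\ge1$ correspond to $u_j=js/K$. Let $c_j$ be the Lagrange weights for evaluation at $-\beta$ from the nodes $u_j$. The explicit formula for these weights gives
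$$\sum_j|c_j|\le\sum_j\frac{(K/s)^K}{j!\,(K-j)!}\le(2e/s)^K.$$
Hermite's contour formula for the interpolation error, on circles of radius tending to one, gives
$$\Big|1-\sum_jc_jf(z_j)\Big|\le\frac{2^{n/2}\vartheta^{K+1}}{1-\beta}.$$

Estimate (16) at $\lambda_j=\sqrt{z_j-1}$ using Lemma 1 with $\tau=CK$, and combine the estimates with the weights $c_j$. The resulting estimator of $A_t$ has bias at most $C2^{n/2}\vartheta^K$ and second moment at most $e^{C(n+K)}$.

Sum these estimators over $d=2,\dots,D$ and divide by $D$. The missing first block costs at most $\sqrt\gamma/D$. By (9), for some constant $C_2$, the total error is at most
$$e^{Cn}\big(\vartheta^K+e^{C_2K}D^{-1/2}\big).$$
Taking $K=1+\lfloor\log D/(4C_2)\rfloor$ proves part (a).

### H.2 Blocks of logarithmic length

Fix block $d$, with matrix $A$. Let $g'=\lceil CK\log(2nK)\rceil$ and $t_j=(d-1)L+jg'$ for $0\le j\le K$. By the hypothesis on $L$, the times $t_1,\dots,t_K$ lie in the block. Define
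$$P_j=I-x_{t_j}x_{t_j}^\top/\gamma,\qquad\hat A^{(d)}=\frac1\gamma\sum_{j=1}^Kx_{t_j+1}x_{t_j}^\top P_{j-1}\cdots P_1.$$
The noise $w_{t_j}$ is independent of the states up to time $t_j$. The expected sum therefore telescopes:
$$\mathbb E\hat A^{(d)}=A\big(I-\mathbb E[P_K\cdots P_1]\big).$$

Define $\tilde P_j$ like $P_j$, using $\tilde x_j=x_{t_j}-\mathbb E[x_{t_j}\mid x_{t_{j-1}}]$ in place of $x_{t_j}$. The $\tilde x_j$ are independent, with covariances between $I$ and $\gamma I$. Hence $\|\mathbb E[\tilde P_K\cdots\tilde P_1]\|\le\rho^{2K}$.

By Gaussian moment bounds, $\|P_j\|$ and $\|\tilde P_j\|$ have $L^K$ norm at most $CnK$. By (8), $\|P_j-\tilde P_j\|$ has $L^K$ norm at most $CnK\rho^{g'}$. Replacing one factor at a time and applying Hölder's inequality gives
$$\big\|\mathbb E[P_K\cdots P_1-\tilde P_K\cdots\tilde P_1]\big\|\le K\rho^{g'}(CnK)^K\le\rho^{2K}.$$
Thus the bias of $\hat A^{(d)}$ is at most $2\sqrt\gamma\,\rho^{2K}$. Hölder's inequality also gives $\mathbb E\|\hat A^{(d)}\|_F^2\le(2nK)^{CK}$. Averaging over the blocks and applying (9), with windows of length at most $Kg'+1$, proves part (b). ∎
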